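# A short proof of local linear convergence for the Matei–Baras distributed optimization algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matei and Baras proposed a distributed algorithm that minimizes a sum of twice continuously differentiable, possibly non-convex functions over a connected graph. We give a short proof of their main theorem: if every function has a positive definite Hessian at a local minimizer, the step-size is small, and the estimates and multipliers start close enough to their optimal values, then the algorithm converges linearly. The proof applies one elementary inequality twice and adds the results. It uses no eigenvalue analysis of the iteration, no weighted norm and no change of variables. The original statement omits the condition on the initial multipliers, and we show by an example that it is false without that condition.

## I. INTRODUCTION

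In distributed optimization, agents on a network minimize a sum of functions, with each agent knowing one summand. Matei and Baras [1] give each agent a copy of the decision variable and express agreement as a constraint involving the graph Laplacian. They then run the Arrow–Hurwicz iteration [2] on the resulting Lagrangian. Their main result [1, Theorem 5.1] is local convergence at a linear rate. The difficulty is that the Lagrangian has no curvature in the multipliers, so one step can increase the distance to the solution. In addition, the multipliers are not unique.

Several ways around this difficulty are known. The classical one locates the eigenvalues of the linearized iteration and then appeals to Ostrowski's theorem [3, Section 4.4.1]. The argument in [1] is also spectral, with a projection term added to handle the singular Laplacian.

For strongly convex costs and full-rank constraints, Qu and Li [4] construct a quadratic Lyapunov function with a cross term, verify its decay by a Schur complement, and then discretize. Dirren et al. [5, Appendix D.1] tune a weighted inner product in which the saddle operator becomes strongly monotone. The shortest direct proof we know is that of Alghunaim and Sayed [6], which allows rank-deficient constraints. It uses weighted norms and cocoercivity of the gradient to treat the variant with alternating updates. It reaches simultaneous updates through a change of variables that introduces a negative penalty term.

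Our proof uses only the usual estimate for the distance between two points after a gradient-type step. Comparing the current iterate with the *solution* gives a gain in the primal error. Comparing it with the *next iterate* gives a gain in the primal gradient of the Lagrangian. These two quantities control the whole error, so the sum of the two estimates decays geometrically.

The function that decays is the squared error plus the squared residual, and it is not new. Cherukuri, Mallada, Low and Cortés [7, Theorem 5.1] introduced it for the continuous-time dynamics. They used a weighted version to prove input-to-state stability [7, Theorem 6.1] and to design a state-triggered implementation. Theirs is the closest earlier idea. Applying monotonicity to consecutive iterates is a familiar device for variational inequalities (see, e.g., [8]), and restricting the multiplier error to the range of the constraint matrix is standard [1], [6]. Our contribution is the observation that, for the constant step-size iteration, the unweighted function decays by two applications of a single inequality. No continuous-time analysis or discretization estimate is needed.

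One correction to the statement is necessary. As printed, [1, Theorem 5.1] restricts the initial estimates but not the initial multipliers, and in that form it is false. We require the initial multipliers to be near the set of Lagrange multipliers, as the same authors do in later work [9, Section V-B]. All other hypotheses and all conclusions are kept, including a neighborhood that does not depend on the step-size.

Sections II and III describe the problem and its lifted form. Section IV gives the basic inequality, and Section V proves the theorem. Section VI comments on the proof and the rate, and Section VII contains the counterexample.

*Notation and definitions:* A prime denotes transposition, $\otimes$ is the Kronecker product, and $\mathbb 1$ is the all-ones vector. Pairs of vectors are stacked as columns. Vector norms are Euclidean and matrix norms are the induced ones. We write $\|x-S\|$ for the distance from $x$ to a set $S$, and $B_c(x,r)$ for the closed ball of radius $r$ around $x$. A sequence converges linearly if its error is at most a constant times $q^k$ for some $q<1$.

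## II. PROBLEM DESCRIPTION

### A. Communication model

The $N$ agents are the nodes of an undirected graph $\mathcal G$. Agent $i$ has a set of neighbors $\mathcal N_i$ and weights $l_{ij}>0$ for $j\in\mathcal N_i$. We allow $l_{ij}\ne l_{ji}$. The Laplacian $L$ is defined by $(Ly)_i=\sum_{j\in\mathcal N_i}l_{ij}(y_i-y_j)$, and $\mathbf L=L\otimes I$, where $I$ is the $n\times n$ identity. Let $\mathbf J$ be the orthogonal projection onto $\mathrm{Null}(\mathbf L')=\mathrm{Range}(\mathbf L)^\perp$.

### B. Optimization model

The agents wish to solve

$$(P_1)\qquad \min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x).$$

**Assumption 2.1:** Each $f_i$ is twice continuously differentiable and $\mathcal G$ is connected. Agent $i$ knows only $f_i$ and its own weights, and communicates only with its neighbors.

### C. Distributed algorithm

Algorithm $(A_1)$ of [1], with step-size $\alpha>0$, is

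$$
\begin{aligned}
x_{i,k+1}&=x_{i,k}-\alpha\nabla f_i(x_{i,k})-\alpha\sum_{j\in\mathcal N_i}(l_{ij}\lambda_{i,k}-l_{ji}\lambda_{j,k}),\\
\lambda_{i,k+1}&=\lambda_{i,k}+\alpha\sum_{j\in\mathcal N_i}l_{ij}(x_{i,k}-x_{j,k}).
\end{aligned}
$$

## III. THE LIFTED PROBLEM

For $\mathbf x=(x_1,\dots,x_N)$, let $F(\mathbf x)=\sum_i f_i(x_i)$, and consider

$$(P_2)\qquad \min_{\mathbf x\in\mathbb R^{nN}} F(\mathbf x)\quad\text{subject to}\quad \mathbf L\mathbf x=0 .$$

For $\mathbf z=(\mathbf x,\boldsymbol\lambda)$, define

$$G(\mathbf z)=\big(\nabla F(\mathbf x)+\mathbf L'\boldsymbol\lambda,\ -\mathbf L\mathbf x\big),\qquad T(\mathbf z)=\mathbf z-\alpha G(\mathbf z).$$

In stacked form, Algorithm $(A_1)$ is $\mathbf z_{k+1}=T(\mathbf z_k)$.

A *local minimizer and Lagrange multiplier pair* of $(P_2)$ consists of a local minimizer $\mathbf x^*$ and a vector $\boldsymbol\lambda^*$ with $G(\mathbf x^*,\boldsymbol\lambda^*)=0$. The set of all multipliers of $\mathbf x^*$ is then $\Lambda^*=\boldsymbol\lambda^*+\mathrm{Null}(\mathbf L')$.

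The next fact, from [1], is needed only to translate the main theorem back to $(P_1)$.

**Proposition 3.1:** Let Assumption 2.1 hold and let $x^*$ be a local minimizer of $(P_1)$. Then $\mathbf x^*=\mathbb 1\otimes x^*$ is a local minimizer of $(P_2)$ and has a multiplier $\boldsymbol\lambda^*\in\mathrm{Range}(\mathbf L)$.

*Proof:* If $Ly=0$, every neighbor of a node maximizing $y_i$ also maximizes it, so $y$ is constant by connectivity. Hence $\mathrm{Null}(\mathbf L)=\{\mathbb 1\otimes x \mid x\in\mathbb R^n\}$. Since $F(\mathbb 1\otimes x)=f(x)$, the first claim follows.

Next, $(\mathbb 1\otimes h)'\nabla F(\mathbf x^*)=h'\nabla f(x^*)=0$ for all $h$. So $-\nabla F(\mathbf x^*)$ lies in $\mathrm{Null}(\mathbf L)^\perp=\mathrm{Range}(\mathbf L')$ and equals $\mathbf L'\boldsymbol\lambda$ for some $\boldsymbol\lambda$. Take $\boldsymbol\lambda^*=\boldsymbol\lambda-\mathbf J\boldsymbol\lambda$. ∎

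## IV. AN AUXILIARY RESULT

**Proposition 4.1:** Let $F$ be twice continuously differentiable, and let $r,m,M>0$ satisfy $mI\preceq\nabla^2F\preceq MI$ on $B_c(\mathbf x^*,r)$. Put $K=M+\|\mathbf L\|$. If $\mathbf z=(\mathbf x,\boldsymbol\lambda)$ and $\mathbf w=(\mathbf y,\boldsymbol\mu)$ with $\mathbf x,\mathbf y\in B_c(\mathbf x^*,r)$, then $\|G(\mathbf z)-G(\mathbf w)\|\le K\|\mathbf z-\mathbf w\|$ and

$$\|T(\mathbf z)-T(\mathbf w)\|^2\le(1+\alpha^2K^2)\|\mathbf z-\mathbf w\|^2-2\alpha m\|\mathbf x-\mathbf y\|^2. \tag{1}$$

*Proof:* Let $H$ be the average of $\nabla^2F$ over the segment from $\mathbf y$ to $\mathbf x$. Then $mI\preceq H\preceq MI$ and

$$G(\mathbf z)-G(\mathbf w)=\big(H(\mathbf x-\mathbf y),\,0\big)+\big(\mathbf L'(\boldsymbol\lambda-\boldsymbol\mu),\,-\mathbf L(\mathbf x-\mathbf y)\big).$$

The last vector has norm at most $\|\mathbf L\|\,\|\mathbf z-\mathbf w\|$ and is orthogonal to $\mathbf z-\mathbf w$. This gives the Lipschitz bound and $(\mathbf z-\mathbf w)'(G(\mathbf z)-G(\mathbf w))\ge m\|\mathbf x-\mathbf y\|^2$. Expanding the square on the left of (1) finishes the proof. ∎

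## V. CONVERGENCE ANALYSIS OF ALGORITHM $(A_1)$

**Theorem 5.1:** Let Assumption 2.1 hold. Let $(\mathbf x^*,\boldsymbol\lambda^*)$ be a local minimizer and Lagrange multiplier pair of $(P_2)$, with $\boldsymbol\lambda^*\in\mathrm{Range}(\mathbf L)$ and $\nabla^2F(\mathbf x^*)\succ0$. Then there are positive constants $\theta,\bar\alpha,c,C$, with $c\bar\alpha<1$, such that whenever

$$\alpha\in(0,\bar\alpha],\qquad\|\mathbf x_0-\mathbf x^*\|\le\theta,\qquad\|\boldsymbol\lambda_0-\Lambda^*\|\le\theta,$$

the iterates of Algorithm $(A_1)$ satisfy, for all $k\ge0$,

$$\|\mathbf x_k-\mathbf x^*\|^2+\|\boldsymbol\lambda_k-\Lambda^*\|^2\le C(1-c\alpha)^k\big(\|\mathbf x_0-\mathbf x^*\|^2+\|\boldsymbol\lambda_0-\Lambda^*\|^2\big). \tag{2}$$

Moreover, $\boldsymbol\lambda_k$ converges linearly to the point $\boldsymbol\lambda^*+\mathbf J\boldsymbol\lambda_0$.

*Proof:* By continuity of $\nabla^2F$, there are $r,m,M,K$ as in Proposition 4.1. Since $\mathbf L'$ is injective on $\mathrm{Range}(\mathbf L)$, there is $\sigma>0$ with $\|\mathbf L'\mathbf v\|\ge\sigma\|\mathbf v\|$ on that subspace. Set

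$$C=1+K^2,\qquad c=\frac{m}{C(1+\sigma^{-2})},\qquad\bar\alpha=\min\Big\{1,\frac c{K^2}\Big\},\qquad\theta=\frac r{3\sqrt C}.$$

Then $c<K$, so $c\bar\alpha<1$.

The point $\mathbf z^*=(\mathbf x^*,\boldsymbol\lambda^*+\mathbf J\boldsymbol\lambda_0)$ is a zero of $G$. Write

$$\mathbf z_k-\mathbf z^*=(\mathbf u_k,\mathbf v_k),\qquad G(\mathbf z_k)=(\mathbf g_k,-\mathbf L\mathbf u_k),\qquad V_k=\|\mathbf z_k-\mathbf z^*\|^2+\|G(\mathbf z_k)\|^2 .$$

Both $\mathbf v_0$ and the increments $\mathbf v_{k+1}-\mathbf v_k=\alpha\mathbf L\mathbf x_k$ lie in $\mathrm{Range}(\mathbf L)$. Hence so does every $\mathbf v_k$, and $\|\mathbf v_k\|=\|\boldsymbol\lambda_k-\Lambda^*\|$.

Suppose that $V_k\le r^2/4$. Then $\mathbf u_k$ and $\mathbf u_{k+1}=\mathbf u_k-\alpha\mathbf g_k$ have norm at most $r$. We may therefore apply (1) to the pair $\mathbf z_k,\mathbf z^*$ and to the pair $\mathbf z_k,\mathbf z_{k+1}$. For the second pair, we use $\mathbf z_j-\mathbf z_{j+1}=\alpha G(\mathbf z_j)$ and divide by $\alpha^2$. The results are

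$$
\begin{aligned}
\|\mathbf z_{k+1}-\mathbf z^*\|^2&\le(1+\alpha^2K^2)\,\|\mathbf z_k-\mathbf z^*\|^2-2\alpha m\|\mathbf u_k\|^2,\\
\|G(\mathbf z_{k+1})\|^2&\le(1+\alpha^2K^2)\,\|G(\mathbf z_k)\|^2-2\alpha m\|\mathbf g_k\|^2 .
\end{aligned}\tag{3}
$$

The sum $D_k=\|\mathbf u_k\|^2+\|\mathbf g_k\|^2$ controls $V_k$. Indeed, $\mathbf L'\mathbf v_k=\mathbf g_k-(\nabla F(\mathbf x_k)-\nabla F(\mathbf x^*))$, so by Cauchy–Schwarz

$$\sigma\|\mathbf v_k\|\le\|\mathbf g_k\|+K\|\mathbf u_k\|\le\sqrt{CD_k}.$$

Consequently,

$$V_k=D_k+\|\mathbf L\mathbf u_k\|^2+\|\mathbf v_k\|^2\le C(1+\sigma^{-2})D_k=\frac mc\,D_k .$$

Adding the two inequalities in (3) now gives

$$V_{k+1}\le(1+\alpha^2K^2-2c\alpha)V_k\le(1-c\alpha)V_k. \tag{4}$$

Finally, the Lipschitz bound on $G$ gives $V_0\le C\|\mathbf z_0-\mathbf z^*\|^2\le2C\theta^2\le r^2/4$. By induction, (4) holds for all $k$. Thus

$$\|\mathbf z_k-\mathbf z^*\|^2\le V_k\le C(1-c\alpha)^k\|\mathbf z_0-\mathbf z^*\|^2,$$

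which proves both claims. ∎

The two corollaries in [1] follow, with the conditions on the initial values made explicit.

**Corollary 5.1:** Let Assumption 2.1 hold, and let $x^*$ be a local minimizer of $(P_1)$ with $\nabla^2f_i(x^*)\succ0$ for all $i$. There are $\theta_1,\bar\alpha>0$ with the following property. If $\alpha\in(0,\bar\alpha]$, $\|x_{i,0}-x^*\|\le\theta_1$ for all $i$, and $\|\boldsymbol\lambda_0-\Lambda^*\|\le\theta_1$, then every $x_{i,k}$ converges linearly to $x^*$.

*Proof:* The Hessian $\nabla^2F(\mathbb 1\otimes x^*)$ is block diagonal with blocks $\nabla^2f_i(x^*)$. Apply Proposition 3.1 and Theorem 5.1, with $\theta_1=\theta/\sqrt N$. ∎

**Corollary 5.2:** Let Assumption 2.1 hold, let every $f_i$ be strongly convex, and let $x^*$ be the minimizer of $(P_1)$. For any $(\mathbf x_0,\boldsymbol\lambda_0)$ there is $\bar\alpha>0$ such that every $x_{i,k}$ converges linearly to $x^*$ whenever $\alpha\in(0,\bar\alpha]$. If the Hessians of the $f_i$ are bounded, one $\bar\alpha$ works for all initial values.

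*Proof:* In the proof of Theorem 5.1, the radius $\theta$ served only to ensure $\mathbf x_0\in B_c(\mathbf x^*,r)$ and $V_0\le r^2/4$. Here suitable $m,M$ exist for every $r$, so we take $r>2\sqrt{V_0}$. If the Hessians are bounded, then $m$ and $M$, and hence $\bar\alpha$, can be chosen independently of $r$. ∎

## VI. COMMENTS ON THE PROOF AND THE CONVERGENCE RATE

The first inequality in (3) is not enough by itself. If $\mathbf u_k=0$ and $\mathbf v_k\ne0$, the squared error grows by $\alpha^2\|\mathbf L'\mathbf v_k\|^2$. At exactly these points, however, $\mathbf g_k=\mathbf L'\mathbf v_k\neq0$, and the second inequality supplies a gain of order $\alpha$.

Both gains in (3) have a sign from the outset. This is the simplification over the cross-term constructions in [4], [5]: there is no indefinite term to absorb, no coupling parameter to tune, and no positivity of the Lyapunov function to verify. Compared with [6], there is no auxiliary algorithm to analyze and no use of cocoercivity.

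The factor $1-c\alpha$ in (2) has the right order in $\alpha$, because the Lipschitz bound on $G$ gives $\|\mathbf z_{k+1}-\mathbf z^*\|\ge(1-\alpha K)\|\mathbf z_k-\mathbf z^*\|$. The network enters the constants only through $\|\mathbf L\|$ and $\sigma$. For $N\ge2$, one can take $\sigma$ to be the smallest nonzero singular value of $L$. We have not optimized the constants, and the step-size ranges in [6] can be larger than ours.

## VII. AN EXAMPLE

We show that the condition on $\boldsymbol\lambda_0$ cannot be removed from Theorem 5.1 or Corollary 5.1. Take $N=2$, $n=1$, $l_{12}=l_{21}=1$, and

$$f_1(x)=\tfrac12x^2-2x-x^3,\qquad f_2(x)=f_1(-x).$$

Then $f(x)=x^2$, $\mathbf x^*=0$, $\nabla^2F(\mathbf x^*)=I$ and $\boldsymbol\lambda^*=(1,-1)\in\mathrm{Range}(\mathbf L)$. All the hypotheses printed in [1, Theorem 5.1] hold.

Start at $\mathbf x_0=\mathbf x^*$ with $\boldsymbol\lambda_0=0$, and let $\alpha>0$ be arbitrary. By symmetry, $\mathbf x_k=(s_k,-s_k)$ and $\boldsymbol\lambda_k=(\mu_k,-\mu_k)$, where

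$$s_{k+1}=s_k+\alpha(2-s_k+3s_k^2-2\mu_k),\qquad\mu_{k+1}=\mu_k+2\alpha s_k.$$

We claim that $s_k\ge k\alpha$ and $\mu_k\le s_k^2$ for all $k$. This is true for $k=0$. If it is true for $k$, then

$$s_{k+1}-s_k\ge\alpha(2-s_k+s_k^2)\ge\alpha,\qquad\mu_{k+1}\le s_k^2+2\alpha s_k\le s_{k+1}^2,$$

so it is true for $k+1$.

The iterates therefore diverge for every step-size, although both agents start at the minimizer. In particular, the printed statement cannot be rescued by letting $\theta$ and $\bar\alpha$ depend on $\boldsymbol\lambda_0$, or by prescribing $\boldsymbol\lambda_0=0$.

## VIII. CONCLUSIONS

When each cost has a positive definite Hessian at a local minimizer, local linear convergence of Algorithm $(A_1)$ for small step-sizes follows from one inequality, applied once to the error and once to the difference of consecutive iterates. The proof gives an explicit neighborhood, step-size range and rate. The neighborhood must restrict the multipliers as well as the estimates.
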